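# THE CLOSURE OF THE STATIONARY MAXWELL SYSTEM WITH GAUSS LAW UNDER UNBOUNDED MATERIAL CONTRAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of the stationary Maxwell system when its positive isotropic coefficients vary with no uniform bound on their contrast. The domain is a bounded three-dimensional Lipschitz domain with connected, perfectly conducting boundary. For a fixed permittivity, the norm closure of the control-to-state operators consists of all compact, self-adjoint, nonnegative operators on the fields obeying the homogeneous Gauss law. Two values of the permeability suffice. If the permittivity also varies, subject to $\epsilon\ge1$, the strong limits of the regularized solution operators are exactly the Stieltjes transforms of positive operator measures of mass at most the identity. For permeabilities $\mu\ge1$ there is a sharp threshold. Every bounded self-adjoint response above that of the vacuum is a limit in $L^p$ for $p<2$, on currents in $L^q$ with $q>2$. In contrast, a strong $L^2$-limit bounded by a multiple of the vacuum response is again a local Maxwell system. The media are built by rounding edge element degrees of freedom to integers and winding magnetic cores along Euler circuits.

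**Key words.** Maxwell equations, Gauss law, optimal control, high contrast, homogenization, Mosco convergence

**AMS subject classifications.** 35B27, 35Q61, 49J45, 78A30

## 1. Introduction.

Our starting point is the optimal control problem

$$\text{(P)}\qquad \min\ \frac12\int_\Omega\epsilon|E-E_d|^2\,dx+\frac\kappa2\int_\Omega\epsilon|u|^2\,dx,$$

in which the state solves the stationary Maxwell system

$$\operatorname{curl}(\mu^{-1}\operatorname{curl}E)=\epsilon u,\quad \operatorname{div}(\epsilon E)=\rho\quad\text{in }\Omega,\qquad E\times n=0\quad\text{on }\Gamma,\tag{1}$$

and the control lies in

$$U=\{u\in L^2(\Omega)^3\mid\operatorname{div}(\epsilon u)=0\}.\tag{2}$$

Section 2 gives the hypotheses on the data. The state has the form $E=\nabla\chi+G_\mu u$, where $\nabla\chi$ carries the charge and $G_\mu$ is a linear operator on $U$.

Yousept and Zou [20], building on [7], approximated (P) by replacing (1) with

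$$\operatorname{curl}(\mu^{-1}\operatorname{curl}E)+\gamma\epsilon E=f\quad\text{in }\Omega,\qquad E\times n=0\quad\text{on }\Gamma,\tag{3}$$

for small $\gamma>0$ and a suitable $f$. They proved that the resulting edge element method recovers the Gauss laws, and they stressed how much the analysis depends on the way the coefficients enter. Their $\epsilon$ and $\mu$ are arbitrary measurable functions between fixed positive bounds.

In applications these bounds can be very far apart, and in design problems the material layout is itself a variable. We therefore ask which control-to-state maps can be produced by isotropic materials, and which features of (1) and (3) persist when the bounds are removed.

For bounded contrast, $H$-convergence gives the answer: the limit is a system of the same type with matrix coefficients [1, 15]. For unbounded contrast, nonlocal terms appear already in scalar diffusion [3, 11], although the limits remain Dirichlet forms and keep a maximum principle [14]. Camar-Eddine and Seppecher determined the complete closure for three-dimensional diffusion [4] and elasticity [5].

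Milton and Seppecher [13] proposed the same program for Maxwell's equations. They constructed electromagnetic circuits at a fixed frequency by formal asymptotics and left the description of the continuum limits open. Particular high-contrast limits are studied in [6, 10, 17], and the realization of prescribed local tensors in [12]. A different kind of universality, concerning the cost of solving finite linear systems, is the subject of [2]. To our knowledge, the closure of (1) or (3) has not been determined before. We obtain three results.

First, let $\epsilon$ be fixed. The norm closure of the operators $G_\mu$ is the set of *all* compact, self-adjoint, nonnegative operators on $U$ (Theorem 4.1). Thus the Gauss law survives, while locality and the boundary condition can be lost. As a consequence, the Mosco closure of the isotropic magnetostatic energies is the set of all closed nonnegative quadratic forms that vanish on $\nabla H_0^1(\Omega)$ (Corollary 4.2). This is the Maxwell counterpart of [5].

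Second, let both coefficients vary with $\epsilon\ge1$, and let $R_{\epsilon,\mu}(\gamma):f\mapsto E$ be the solution operator of (3). The strong limits, taken for all $\gamma>0$ at once, are exactly the functions

$$R(\gamma)=\int_{[0,\infty)}\frac{d\Sigma(\lambda)}{\lambda+\gamma},\qquad\Sigma\ge0,\quad\Sigma([0,\infty))\le I,\tag{4}$$

where $\Sigma$ is a measure with values in the self-adjoint operators on $L^2(\Omega)^3$ (Theorem 4.4). Now the Gauss law can be lost as well. The result also describes the limits of the time-dependent equations.

Third, let $\epsilon$ be fixed and $\mu\ge1$, as for iron in air. Every bounded self-adjoint $T\ge G_1$ is a limit if the currents lie in $L^q$, $q>2$, and the fields are measured in $L^p$, $p<2$ (Theorem 4.6). This fails at $p=2$. Among the operators bounded by a multiple of $G_1$, the strong $L^2$-limits are precisely the local anisotropic systems with permeability at least $I$ (Theorem 4.7).

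The three approximation results come from one construction. A thin closed magnetic core responds only to the current that links it, so its contribution to $G_\mu$ has essentially rank one. To give this contribution a prescribed shape $A$, we round the scaled degrees of freedom of the Nédélec interpolant [16] of $A$ to integers. The discrete curl of the rounded field is a conservative integer flow, bounded independently of the mesh size. An Euler circuit turns this flow into a single closed curve with uniformly controlled geometry.

Several ingredients are classical. The representation of solenoidal fields by curves goes back to Smirnov [18], and approximation by a single wire was used in [8]. Decoupling thin fibers by their small capacity is the mechanism of [3, 11]. The proof of Theorem 4.7 follows the div-curl method of Murat and Tartar [15].

The first two results allow $\inf\mu$ to tend to zero, and Theorem 4.7 shows that the first one requires this. We do not determine the closure of (3) under the joint restriction $\epsilon\ge1$, $\mu\ge1$.

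Section 2 collects the preliminaries. Section 3 constructs the media and estimates their response. The closure theorems are proved in section 4 and applied to control and design in section 5.

## 2. Preliminaries.

We write $L^p$ for $L^p(\Omega)^3$ and $\|\cdot\|_p$ for its norm. The inner product and norm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$. All spaces are real, and "nonnegative" operators are understood to be bounded and self-adjoint.

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^3$ is a bounded domain with connected Lipschitz boundary $\Gamma$. A coefficient is a function in $L^\infty(\Omega)$ with positive essential infimum. Its contrast is the ratio of its essential supremum to its essential infimum. Except in section 4.2, the coefficient $\epsilon$ is fixed. In* (P) *we take $\kappa>0$, $\rho\in L^2(\Omega)$, and $E_d\in L^2$ with $\operatorname{div}(\epsilon E_d)=\rho$.*

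We equip $U$ with the inner product $\langle u,v\rangle=(\epsilon u,v)$. Let $P$ be the corresponding orthogonal projection of $L^2$ onto $U$. Its kernel is $\nabla H_0^1(\Omega)$.

The space $X=H_0(\operatorname{curl})\cap U$ is compactly embedded in $U$ [19]. Since $\Gamma$ is connected, it is a Hilbert space for $(v,z)_X=(\operatorname{curl}v,\operatorname{curl}z)$; see [20, section 2]. The projection $P$ maps $H_0(\operatorname{curl})$ onto $X$ and preserves the curl.

For $u\in U$, define $G_\mu u\in X$ by

$$(\mu^{-1}\operatorname{curl}G_\mu u,\operatorname{curl}v)=\langle u,v\rangle\qquad\forall v\in H_0(\operatorname{curl}).\tag{5}$$

The operator $G_\mu$ is compact, nonnegative, and injective on $U$, and its range is dense in $X$. The same definition applies to bounded, uniformly positive definite symmetric matrix fields $\mu$. If $\chi\in H_0^1(\Omega)$ solves $\operatorname{div}(\epsilon\nabla\chi)=\rho$, then $\nabla\chi+G_\mu u$ solves (1).

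We shall use the complementary energy principle.

**Lemma 2.2.** *For every $u\in U$,*

$$\langle u,G_\mu u\rangle=\min\{(\mu H,H)\mid H\in L^2,\ \operatorname{curl}H=\epsilon u\}.\tag{6}$$

*Proof.* Let $E=G_\mu u$. Every admissible $H$ satisfies

$$\langle u,E\rangle=(H,\operatorname{curl}E)\le(\mu H,H)^{1/2}\langle u,E\rangle^{1/2}.$$

The field $H=\mu^{-1}\operatorname{curl}E$ is admissible and gives equality. ∎

We call an operator on $U$ *elementary* if it has the form

$$Su=\sum_{k=1}^m\langle u,A_k\rangle PA_k,\qquad A_1,\dots,A_m\in C_0^\infty(\Omega)^3.\tag{7}$$

The fields $PA$ with $A\in C_0^\infty(\Omega)^3$ are dense in $U$. Hence every compact nonnegative operator is a norm limit of elementary operators. Compressing to an increasing sequence of finite-dimensional subspaces with dense union shows that every nonnegative operator is a strong limit of elementary ones.

## 3. Construction of the media.

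Throughout this section, $S$ is a fixed elementary operator. We choose nonempty connected open sets $\omega\Subset\omega'\Subset\Omega$ such that $\omega$ contains the supports of the $A_k$. Constants $c$ may depend on these data, on $\epsilon$, and on the exponent $q$ below. They do not depend on the parameters $h,\delta,\mu_0$ or on the fields $u,w$.

Consider the cubic grid of width $h$, where $h$ is always sufficiently small. Let $\mathcal Q_h$ be the set of closed cubes that meet $\omega$, and let $\Omega_h$ be their union. The number of these cubes is comparable to $h^{-3}$. Any two of them are joined by a chain of cubes with common faces, because $\omega$ stays connected when the grid lines are removed. For a field $w$ that is smooth near $\Omega_h$, put

$$[w]^2=\sum_{Q\in\mathcal Q_h}h^3\sup_Q\big(|w|^2+|\nabla w|^2\big).$$

### 3.1. Closed curves from edge degrees of freedom.

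**Lemma 3.1.** *There are a number $r_0\in(0,1)$, independent of $h$, and pairwise disjoint, smooth, oriented, simple closed curves $\mathcal C_1,\dots,\mathcal C_m\subset\Omega_h$, with unit tangent $t$, that have the following properties.*

(a) *For each $Q\in\mathcal Q_h$, the length of $\mathcal C_k\cap Q$ lies between $h/c$ and $ch$. The curvature is at most $(2r_0h)^{-1}$. The normal discs of radius $r_0h$ centered at distinct points of $\bigcup_k\mathcal C_k$ are disjoint, and a disc centered in $Q$ is contained in $Q$.*

(b) *If $w$ is smooth and curl-free near $\Omega_h$, then $\oint_{\mathcal C_k}w\cdot t\,ds=0$.*

(c) *If $w$ is smooth near $\Omega_h$, then*

$$\Big|h^2\oint_{\mathcal C_k}w\cdot t\,ds-(\operatorname{curl}A_k,w)\Big|\le ch[w].\tag{8}$$

*Proof. Step 1: An integer flow.* Fix $k$ and write $A=A_k$. Orient the grid edges $e$ and the normals of the grid faces $F$ in the positive coordinate directions. For edge values $a=(a_e)$, let $(da)_F$ be their signed sum around $\partial F$. Define integers $a_e$ and remainders $\eta_e\in[0,1)$ by

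$$h^{-2}\int_eA\cdot t\,ds=a_e+\eta_e,$$

and set $N_F=(da)_F$. Stokes' theorem gives

$$h^2N_F=\int_F\operatorname{curl}A\cdot n\,dS-h^2(d\eta)_F.\tag{9}$$

In particular, $|N_F|\le\|\operatorname{curl}A\|_\infty+4$.

If $a_e$ or $\eta_e$ is nonzero, then $e$ meets $\omega$, so all four cubes around $e$ belong to $\mathcal Q_h$. Thus $N_F=0$ unless $F$ separates two cubes of $\mathcal Q_h$. The signed sum of the $N_F$ over the boundary of any cube is zero.

Form a directed multigraph with vertex set $\mathcal Q_h$. Across every face $F$ shared by two of its cubes, insert $\max(N_F,0)+1$ arcs in the positive direction and $\max(-N_F,0)+1$ arcs in the negative direction. The graph is connected, and each vertex has equal in-degree and out-degree. It therefore has an Euler circuit. The net number of times this circuit crosses $F$ is $N_F$.

*Step 2: Embedding the circuits.* Together, the $m$ circuits cross any face at most $N_0$ times, where $N_0$ is independent of $h$. Fix $N_0$ points in the open unit square and copy them, scaled by $h$, onto each face. We call these points ports, and assign a separate port to every crossing. Consecutive crossings of the circuits then define a partial matching of the $6N_0$ ports of each cube.

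For every partial matching of the ports of the unit cube, choose disjoint smooth embedded arcs joining the matched ports. We take them to lie in the open cube apart from their ends, and to be straight and normal to the faces near their ends. Such arcs exist by general position in three dimensions. Inserting the scaled arcs into the cubes turns the $k$th circuit into a smooth simple closed curve $\mathcal C_k$. The curves are disjoint, and each of them visits every cube. There are only finitely many matchings, so (a) holds with uniform constants.

*Step 3: Circulations.* Let $F^*$ be the dual edge through $F$, and let $e^*$ be the dual square pierced by $e$, both positively oriented. Inside a cube $Q$, replace each arc of $\mathcal C_k$ by the polygon that runs from its entry port to the center of the entry face, then to the center of $Q$, to the center of the exit face, and to its exit port.

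The arc and the polygon form a loop of length at most $ch$ in $Q$. By Stokes' theorem on a cone over this loop, their line integrals differ by at most $ch^2\sup_Q|\operatorname{curl}w|$. The segments lying in the faces cancel between adjacent cubes. Hence

$$\Big|\oint_{\mathcal C_k}w\cdot t\,ds-\sum_FN_F\int_{F^*}w\cdot t\,ds\Big|\le ch^2\sum_Q\sup_Q|\operatorname{curl}w|.\tag{10}$$

The incidence matrix of the dual curl is the transpose of $d$. For $b=a$ or $b=\eta$, we therefore have

$$\sum_F(db)_F\int_{F^*}w\cdot t\,ds=\sum_eb_e\int_{e^*}\operatorname{curl}w\cdot n\,dS.\tag{11}$$

Assertion (b) follows from (10) and (11) with $b=a$.

For (c), multiply (10) by $h^2$, insert (9), and use (11) with $b=\eta$. Up to an error of at most $ch\sum_Qh^3\sup_Q|\nabla w|\le ch[w]$, the quantity $h^2\oint_{\mathcal C_k}w\cdot t\,ds$ equals

$$\sum_F\Big(\int_F\operatorname{curl}A\cdot n\,dS\Big)\Big(\int_{F^*}w\cdot t\,ds\Big).$$

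Let $F$ be normal to the $i$th axis, and let $Q_F$ be the cube of side $h$ with the same center as $F$. The term belonging to $F$ differs from $\int_{Q_F}(\operatorname{curl}A)_iw_i\,dx$ by at most $ch^4\sup_{Q_F}(|w|+|\nabla w|)$. For each $i$ the cubes $Q_F$ tile space, and those meeting the support of $A$ lie in $\Omega_h$. Summation proves (8). ∎

### 3.2. Error estimates.

Let $L_k$ be the length of $\mathcal C_k$, and let $L=\max_kL_k$. By Lemma 3.1(a), each $L_k$ is comparable to $h^{-2}$. Choose $\delta>0$ such that

$$\ell:=\log(r_0h/\delta)\ge1.$$

Let $D_k$ be the tube of radius $\delta(L_k/L)^{1/2}$ around $\mathcal C_k$, and let $D=\bigcup_kD_k$. For $\mu_0>0$, define the two-valued permeability

$$\mu=\mu_0+\hat\mu\,1_D,\qquad\hat\mu=\frac{h^4L}{\pi\delta^2}.\tag{12}$$

Parametrize $\mathcal C_k$ by arc length as $x_k(s)$. Points in the tube of radius $r_0h$ have the form $x=x_k(s)+y$ with $y\perp t(s)$. In these coordinates,

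$$dx=J\,ds\,dy,\qquad\nabla s=t/J,\qquad J=1-y\cdot t'(s)\in[\tfrac12,\tfrac32].$$

Extend $t$ to the tube by $t(x)=t(s(x))$. Then $\operatorname{div}t=t'\cdot\nabla s=0$, and $t$ is tangent to $\partial D_k$. Consequently,

$$\int_{D_k}t\cdot\nabla\phi\,dx=0\qquad\forall\phi\in H^1(D_k).\tag{13}$$

The mean of $J$ over a centered normal disc is one, so

$$\hat\mu|D_k|=h^4L_k^2,\qquad\hat\mu|D\cap Q|\le ch^3,\qquad c^{-1}\frac{h^2}{\delta^2}\le\hat\mu\le c\frac{h^2}{\delta^2}.\tag{14}$$

Fix $q\in[2,\infty)$, write $\|\cdot\|_{1,q}$ for the norm of $W^{1,q}(\omega')^3$, and put

$$\tau=\frac\delta h+\frac{h^2}\delta\quad\text{if }q=2,\qquad\tau=\frac\delta h+h\quad\text{if }q>2.$$

In both cases $h\le\tau$. The next lemma shows that, modulo a gradient, any field is nearly a constant multiple of $t$ on each core.

**Lemma 3.2.** *For every $w\in W^{1,q}(\omega')^3$, there are $\psi\in H_0^1(\Omega)$ and $g_1,\dots,g_m\in\mathbb R$ with the following properties. Define $\theta=w-\nabla\psi-g_kt$ on $D_k$ and $\beta_k=h^2L_kg_k$. Then*

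$$|\beta_k-(\operatorname{curl}A_k,w)|\le ch\|w\|_{1,q},\tag{15}$$

$$\hat\mu^{1/2}\|\theta\|_{L^2(D)}\le c\tau\|w\|_{1,q},\tag{16}$$

$$\|\nabla\psi\|^2\le ch^{-6}\ell^{-1}\|w\|_{1,q}^2.\tag{17}$$

*Proof.* Let $\tilde w$ be the mollification of $w$ at scale $h$, and let $v=w-\tilde w$. The standard mollifier estimates give

$$[\tilde w]\le c\|w\|_{1,q},\qquad\|v\|_{L^q(\Omega_h)}+h\|\nabla v\|_{L^q(\Omega_h)}\le ch\|w\|_{1,q}.\tag{18}$$

Set $g_k=L_k^{-1}\oint_{\mathcal C_k}\tilde w\cdot t\,ds$. Then (15) follows from (8) and (18). By Lemma 3.1(a),

$$\oint_{\mathcal C_k}|\tilde w|\,ds\le ch^{-2}[\tilde w],\qquad|g_k|\le c[\tilde w].\tag{19}$$

On the tube of radius $r_0h$ around $\mathcal C_k$, define

$$\phi(x)=\int_0^s\big(\tilde w(x_k(s'))\cdot t(s')-g_k\big)\,ds'+\tilde w(x_k(s))\cdot y.$$

The choice of $g_k$ makes $\phi$ single-valued. Differentiating, with $y=x-x_k(s)$, we find

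$$\nabla\phi=\tilde w(x_k(s))+\Big(y\cdot\frac d{ds}\tilde w(x_k(s))-g_k\Big)\frac tJ.\tag{20}$$

Let $\zeta$ equal one for $|y|\le\delta$, vanish for $|y|\ge(\delta r_0h)^{1/2}$, and be affine in $\log|y|$ in between. Put $\psi=\zeta\phi$ on the $m$ tubes and $\psi=0$ elsewhere.

On $D$ we have $\psi=\phi$ and $|J^{-1}-1|\le c\delta/h$. Thus (20) gives

$$|\theta|\le|v|+c\delta\sup_Q|\nabla\tilde w|+c\frac\delta h|g_k|\qquad\text{on }D_k\cap Q.$$

By (14) and (19), the last two terms contribute at most $c(\delta/h)[\tilde w]$ to the left-hand side of (16). If $q=2$, the first term contributes at most $c(h^2/\delta)\|w\|_{1,2}$, by (14) and (18).

If $q>2$, apply Morrey's inequality on the normal disc $\Delta_s$ of radius $r_0h$. For almost every $s$,

$$\sup_{\Delta_s}|v|^q\le ch^{-2}\int_{\Delta_s}\big(|v|^q+h^q|\nabla v|^q\big)\,dy.$$

Since $h^2L_k\le c$, Hölder's inequality and (18) yield

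$$\hat\mu\int_{D_k}|v|^2dx\le ch^2\int_0^{L_k}\sup_{\Delta_s}|v|^2ds\le c\Big(h^2\int_0^{L_k}\sup_{\Delta_s}|v|^qds\Big)^{2/q}\le ch^2\|w\|_{1,q}^2.$$

This proves (16).

Finally, (19) implies $|\phi|\le ch^{-2}[\tilde w]$. Where $\zeta$ varies, $|\nabla\zeta|=2/(\ell|y|)$, so $\|\nabla\zeta\|^2\le ch^{-2}/\ell$. The support of $\zeta$ occupies a volume of at most $ch^2\delta$ in each cube. Together with (20), these bounds give

$$\|\nabla\psi\|^2\le c\big(h^{-6}\ell^{-1}+\delta/h\big)[\tilde w]^2.$$

As $\delta/h\le e^{-\ell}\le\ell^{-1}$, estimate (17) follows. ∎

We can now compare the response of the medium (12) with $\mu_0G_1+S$.

**Proposition 3.3.** *Suppose that $\ell\ge1$ and $\tau\le1$. Then, for all $u\in U\cap L^q$,*

$$|\langle u,(G_\mu-\mu_0G_1-S)u\rangle|\le c\big(\tau+\mu_0h^{-6}\ell^{-1}\big)\|u\|_q^2.\tag{21}$$

*Proof.* Put $w=\operatorname{curl}G_1u$. Then

$$\operatorname{curl}w=\epsilon u,\qquad\operatorname{div}w=0,\qquad\|w\|^2=\langle u,G_1u\rangle.$$

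Interior elliptic regularity for $-\Delta w=\operatorname{curl}(\epsilon u)$ gives $\|w\|_{1,q}\le c\|u\|_q$. Apply Lemma 3.2 to $w$. Since $(\operatorname{curl}A_k,w)=\langle u,A_k\rangle$, the vector $\beta=(\beta_k)$ satisfies

$$\big||\beta|-\langle u,Su\rangle^{1/2}\big|\le ch\|u\|_q.\tag{22}$$

By (14), we also have $\hat\mu|D_k|g_k^2=\beta_k^2$.

For the upper bound, insert $H=w-\nabla\psi$ in (6). The fields $w$ and $\nabla\psi$ are orthogonal in $L^2$, and $H=g_kt+\theta$ on $D_k$. Hence

$$\langle u,G_\mu u\rangle\le\mu_0\|w\|^2+\mu_0\|\nabla\psi\|^2+\big(|\beta|+\hat\mu^{1/2}\|\theta\|_{L^2(D)}\big)^2.\tag{23}$$

For the lower bound, let $H$ be the minimizer in (6). The field $H-w$ is curl-free in $\Omega$. By Lemma 3.1(b), its sufficiently fine mollifications have zero circulation along $\mathcal C_k$, so they are gradients on the solid torus $D_k$. Using (13) and passing to the limit, we obtain

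$$\int_{D_k}H\cdot t\,dx=\int_{D_k}w\cdot t\,dx=g_k|D_k|+\int_{D_k}\theta\cdot t\,dx.$$

The Cauchy–Schwarz and Minkowski inequalities now give

$$|\beta|\le\hat\mu^{1/2}\big(\|H\|_{L^2(D)}+\|\theta\|_{L^2(D)}\big).$$

Moreover, $\|H\|\ge\|w\|$ by (6) with $\mu=1$. Therefore

$$\langle u,G_\mu u\rangle\ge\mu_0\|w\|^2+\big(|\beta|-\hat\mu^{1/2}\|\theta\|_{L^2(D)}\big)_+^2.\tag{24}$$

Combining (22)–(24) with (16) and (17) proves (21). ∎

## 4. Closure theorems.

The last term in (21) bounds the effect of flux leaking out of the cores. It can be made small by lowering $\mu_0$ or by making the cores extremely thin. The first choice leads to sections 4.1 and 4.2, and the second to section 4.3.

### 4.1. Fixed permittivity.

**Theorem 4.1.** *An operator on $U$ is the norm limit of a sequence $G_{\mu_n}$ if and only if it is compact and nonnegative. It is the strong limit of such a sequence if and only if it is nonnegative. In both cases each $\mu_n$ can be chosen to take only two values.*

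*If $S$ is elementary, these permeabilities can be chosen with contrasts $K_n\to\infty$ such that*

$$\|G_{\mu_n}-S\|_{\mathcal L(U)}\le cK_n^{-1/15}.\tag{25}$$

*Proof.* The conditions are necessary because they hold for each $G_\mu$ and pass to the respective limits.

Let $S$ be elementary. In Proposition 3.3, take

$$q=2,\qquad\delta=h^{3/2},\qquad\mu_0=h^{13/2}.$$

For small $h$ we have $\ell\ge1$ and $\tau=2h^{1/2}\le1$. The operator in (21) is self-adjoint, so $\|G_\mu-S\|_{\mathcal L(U)}\le ch^{1/2}$. By (14), the contrast $1+\hat\mu/\mu_0$ is comparable to $h^{-15/2}$. This proves (25).

For a general nonnegative $T$, choose elementary $S_n\to T$, in norm if $T$ is compact and strongly otherwise. Then choose $\mu_n$ with $\|G_{\mu_n}-S_n\|_{\mathcal L(U)}\le1/n$. ∎

Let $\mathcal E_\mu(v)=(\mu^{-1}\operatorname{curl}v,\operatorname{curl}v)$ for $v\in H_0(\operatorname{curl})$, and let $\mathcal E_\mu=\infty$ elsewhere on $L^2$. By a closed form we mean a lower semicontinuous quadratic form $L^2\to[0,\infty]$, not necessarily densely defined. Mosco convergence of closed forms is equivalent to strong convergence of their resolvents [14, Theorem 2.4.1].

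**Corollary 4.2.** *The Mosco limits of the forms $\mathcal E_\mu$ are exactly the closed forms that vanish on $\nabla H_0^1(\Omega)$.*

*Proof.* Necessity follows by testing the lower-limit inequality with constant sequences.

Conversely, take $\epsilon=1$. Let $\mathcal E$ be a closed form vanishing on $\nabla H_0^1(\Omega)$, and let $Rf$ be the minimizer of $\mathcal E(v)+\|v-f\|^2$. Then $0\le R\le I$ and $R=I$ on $\nabla H_0^1(\Omega)$, so $R$ leaves $U$ invariant. Choose finite-rank orthogonal projections $\Pi_n\to I$ strongly on $U$, and put

$$Y_n=(1-1/n)\Pi_nR\Pi_n,\qquad T_n=Y_n(I-Y_n)^{-1}.$$

The operator $T_n$ is nonnegative and has finite rank, and $T_n(I+T_n)^{-1}=Y_n$. By Theorem 4.1, we can choose $\mu_n$ such that $G_{\mu_n}(I+G_{\mu_n})^{-1}$ is within $1/n$ of $Y_n$ in norm. The resolvents of $\mathcal E_{\mu_n}$ at parameter one, namely $I-P+G_{\mu_n}(I+G_{\mu_n})^{-1}P$, then converge strongly to $R$. The resolvent identity gives convergence at the other positive parameters. ∎

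*Remark* 4.3. For $S\ne0$, the rate in (25) cannot be faster than $K^{-1}$. Indeed, (6) gives $(\operatorname{ess\,inf}\mu)G_1\le G_\mu\le(\operatorname{ess\,sup}\mu)G_1$. Testing with a fixed nonzero element of $\ker S$ bounds $\operatorname{ess\,inf}\mu$ by a multiple of the error, while $\operatorname{ess\,sup}\mu$ must stay away from zero. We have not tried to optimize the exponent $1/15$.

### 4.2. Variable permittivity.

Let $\mathcal S$ be the class of functions (4) on $(0,\infty)$, where $\Sigma$ is weakly countably additive. Testing (3) with gradients and with elements of $X$ shows that

$$R_{\epsilon,\mu}(\gamma)f=\gamma^{-1}(I-P)(f/\epsilon)+G_\mu(I+\gamma G_\mu)^{-1}P(f/\epsilon).\tag{26}$$

Here $U$, $P$, and $G_\mu$ depend on $\epsilon$.

**Theorem 4.4.** *For a function $R:(0,\infty)\to\mathcal L(L^2)$, the following are equivalent.*

(i) *$R\in\mathcal S$.*

(ii) *There are coefficients $\epsilon_n\ge1$ and $\mu_n$, each taking at most two values, such that $R_{\epsilon_n,\mu_n}(\gamma)\to R(\gamma)$ strongly for every $\gamma>0$.*

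(iii) *There are coefficients $\epsilon_n\ge1$ and $\mu_n$ such that $R_{\epsilon_n,\mu_n}(\gamma)\to R(\gamma)$ in the weak operator topology for every $\gamma>0$.*

*Proof.* Clearly (ii) implies (iii).

Assume (iii). Expanding $G_\mu$ in eigenfields in (26) shows that $R_{\epsilon,\mu}$ has the form (4), with total mass equal to multiplication by $1/\epsilon$. Let $\Sigma_n$ be the measures belonging to the given sequence. The maps $\varphi\mapsto\int\varphi\,d\Sigma_n$ are positive contractions from $C_0([0,\infty))$ to $\mathcal L(L^2)$. Both $C_0([0,\infty))$ and $L^2$ are separable, so a subsequence converges in the weak operator topology for every $\varphi$. By the Riesz representation theorem, the limit is integration against a positive operator measure of mass at most $I$. Taking $\varphi(\lambda)=(\lambda+\gamma)^{-1}$ gives (i).

It remains to show that (i) implies (ii). Members of $\mathcal S$ satisfy $\|R(\gamma)\|\le\gamma^{-1}$ and $\|R'(\gamma)\|\le\gamma^{-2}$. Strong convergence for all $\gamma$ is therefore metrizable on $\mathcal S$, and we may approximate in successive steps.

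*Step 1: Finitely many modes.* Move the mass of $[(j-1)/N,j/N)$ to $j/N$ for $1\le j\le N^2$, and discard the rest. As $N\to\infty$, this approximates $R(\gamma)$ in norm. Next, compress all the masses by a common finite-rank orthogonal projection and diagonalize them. It thus suffices to treat

$$R(\gamma)f=\sum_{k=1}^m\frac{(f,b_k)\,b_k}{\lambda_k+\gamma},\qquad\lambda_k>0,\qquad\sum_{k=1}^m(f,b_k)^2\le\|f\|^2\quad\forall f.\tag{27}$$

By duality, $\|\sum_k\alpha_kb_k\|\le|\alpha|$ for all $\alpha\in\mathbb R^m$.

*Step 2: Suppressing the electrostatic response.* For large $n$, put

$$W_n=\{x\in\Omega\mid\operatorname{dist}(x_1,n^{-1}\mathbb Z)<n^{-2}\}.$$

Let $\epsilon_n=n^2$ on $W_n$ and $\epsilon_n=1$ elsewhere. Denote the associated space, projection, and weighted norm by $U_n$, $P_n$, and $\|\cdot\|_{\epsilon_n}$.

Extend $\phi\in H_0^1(\Omega)$ by zero. Poincaré's inequality in the $x_2$-direction gives $\|\phi\|_{L^2(W_n)}^2\le cn^{-2}\|\nabla\phi\|_{\epsilon_n}^2$. Comparing values along intervals of length $1/n$ in the $x_1$-direction, we get

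$$\|\phi\|_{L^2(\Omega)}^2\le c\big(n\|\phi\|_{L^2(W_n)}^2+n^{-2}\|\nabla\phi\|^2\big)\le cn^{-1}\|\nabla\phi\|_{\epsilon_n}^2.\tag{28}$$

For $f\in L^2$, write $\nabla\phi_n=(I-P_n)(f/\epsilon_n)$. Then $\|\nabla\phi_n\|\le\|\nabla\phi_n\|_{\epsilon_n}\le\|f\|$. By (28), $\nabla\phi_n\rightharpoonup0$ in $L^2$. Hence

$$\|(I-P_n)(f/\epsilon_n)\|_{\epsilon_n}^2=(f,\nabla\phi_n)\to0.\tag{29}$$

*Step 3: Making the modes orthonormal.* Put $\tilde b_k^n=P_n(b_k/\epsilon_n)$. Since $|W_n|\to0$, (29) gives $\tilde b_k^n\to b_k$ in $L^2$. The $\epsilon_n$-weighted Gram matrix $M_n$ of these fields satisfies $M_n\le I$, because

$$\Big\|\sum_k\alpha_k\tilde b_k^n\Big\|_{\epsilon_n}\le\Big\|\sum_k\alpha_kb_k\Big\|\le|\alpha|.$$

We complete these fields to an orthonormal family, as in Naimark's dilation. The space $\operatorname{curl}C_0^\infty(W_n)^3$ is infinite-dimensional and lies in $U_n$. It contains $\epsilon_n$-orthonormal fields $z_1^n,\dots,z_m^n$ that are $\epsilon_n$-orthogonal to all the $\tilde b_k^n$. Their unweighted norms equal $1/n$. The fields

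$$b_k^n=\tilde b_k^n+\sum_{j=1}^m\big((I-M_n)^{1/2}\big)_{kj}z_j^n$$

are therefore orthonormal in $U_n$ and converge to $b_k$ in $L^2$.

Define $T_nu=\sum_k\lambda_k^{-1}(\epsilon_nu,b_k^n)b_k^n$ on $U_n$. With $\epsilon_n$ in place of $\epsilon$ and $T_n$ in place of $G_\mu$, the right-hand side of (26) is

$$\gamma^{-1}(I-P_n)(f/\epsilon_n)+\sum_{k=1}^m\frac{(f,b_k^n)\,b_k^n}{\lambda_k+\gamma}.$$

By (29), this tends to (27) in $L^2$. Finally, Theorem 4.1, applied with $\epsilon_n$, provides a two-valued $\mu_n$ with $\|G_{\mu_n}-T_n\|_{\mathcal L(U_n)}\le1/n$. Replacing $T_n$ by $G_{\mu_n}$ changes the last expression by

$$(I+\gamma G_{\mu_n})^{-1}(G_{\mu_n}-T_n)(I+\gamma T_n)^{-1}P_n(f/\epsilon_n),$$

whose $L^2$-norm is at most $\|f\|/n$. This proves (ii). ∎

*Remark* 4.5. The condition $\epsilon\ge1$ is only a normalization. The variational principle for (3) gives

$$\gamma\|R_{\epsilon,\mu}(\gamma)\|\ge\frac{\|\nabla\phi\|^2}{(\epsilon\nabla\phi,\nabla\phi)}\qquad\forall\,0\ne\phi\in H_0^1(\Omega).$$

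Concentrating $\phi$ at Lebesgue points of $\epsilon$ and using the uniform boundedness principle, we see that every weakly convergent sequence has a common positive lower bound for $\epsilon_n$. The scaling $R_{a\epsilon,\mu/a}=a^{-1}R_{\epsilon,\mu}$ reduces this bound to one.

Theorem 4.4 also covers evolution problems. The functions $(\lambda+\gamma)^{-1}$ span a dense subspace of $C_0([0,\infty))$. Hence (ii) implies that $\int\varphi\,d\Sigma_n\to\int\varphi\,d\Sigma$ strongly for every $\varphi$ in that space. Take $\varphi(\lambda)=\lambda^{-1/2}\sin(t\lambda^{1/2})$ and use Duhamel's formula. For $f\in L^1_{\rm loc}([0,\infty);L^2)$ and zero initial data, the solutions of

$$\epsilon_n\partial_t^2E_n+\operatorname{curl}(\mu_n^{-1}\operatorname{curl}E_n)=f$$

then converge in $L^2$ at every time. Choosing $\Sigma$ to be a spectral measure, we obtain in the limit $\partial_t^2E+\mathcal AE=f$ for any prescribed, possibly unbounded, self-adjoint $\mathcal A\ge0$. Linear elastodynamics is one example.

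### 4.3. Iron in air.

We fix $\epsilon$ again and require $\mu\ge1$. By (6), this implies $G_\mu\ge G_1$.

Meyers' estimate on Lipschitz domains [9] provides $q_0>2$ such that $\operatorname{div}\epsilon\nabla:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is an isomorphism for $2\le q\le q_0$. Thus $P$ is bounded on $L^q$ for these $q$. In particular, the space

$$U_+=U\cap\bigcup_{q>2}L^q$$

is dense in $U$.

**Theorem 4.6.** *For $T\in\mathcal L(U)$, the following are equivalent.*

(i) *$T-G_1$ is nonnegative.*

(ii) *There are coefficients $\mu_n\ge1$ such that $G_{\mu_n}u\to Tu$ in $L^p$ for all $p\in[1,2)$ and all $u\in U_+$.*

*In* (ii), *one can take $\mu_n$ equal to a constant $K_n$ on a set whose volume tends to zero, and equal to one elsewhere.*

*Proof.* Under (ii), we have $\langle u',G_{\mu_n}u\rangle\to\langle u',Tu\rangle$ for $u,u'\in U_+$. Assertion (i) follows by density.

For the converse, let $S$ be elementary and let $q\in(2,q_0]$. In Proposition 3.3, take

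$$\mu_0=1,\qquad\delta=r_0h\exp(-h^{-7}).$$

Then $\ell=h^{-7}$ and $\tau\le2h$, and $|D|\to0$ as $h\to0$. Polarization in (21) shows that $Z=G_\mu-G_1-S$ satisfies

$$|\langle u',Zu\rangle|\le ch\|u'\|_q\|u\|_q\qquad\forall u,u'\in U\cap L^q.$$

For $f\in L^q$ we have $(f,Zu)=\langle P(f/\epsilon),Zu\rangle$. With $q'$ the conjugate exponent, it follows that

$$\|(G_\mu-G_1-S)u\|_{q'}\le ch\|u\|_q.\tag{30}$$

Now choose elementary $S_n\to T-G_1$ strongly, and exponents $q_n\downarrow2$ in $(2,q_0]$. Apply (30) to $S_n$ and $q_n$, with $h$ so small that $ch\le1/n$ and $|D|\le1/n$. For given $p<2$ and $u\in U_+$, eventually $p\le q_n'$ and the norms $\|u\|_{q_n}$ are bounded. This proves (ii). ∎

At $p=2$ the limits are much more restricted.

**Theorem 4.7.** *Let $T$ be self-adjoint on $U$ with $G_1\le T\le MG_1$ for some $M\ge1$. The following are equivalent.*

(i) *There are coefficients $\mu_n\ge1$ such that $G_{\mu_n}u\to Tu$ in $L^2$ for all $u\in U$.*

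(ii) *$T=G_{\mu_*}$ for a measurable symmetric matrix field with $I\le\mu_*\le MI$.*

*In particular, if $S\ne0$ is elementary, then $G_1+S$ does not satisfy* (i).

*Proof.* The form $(G_1u,G_1u')\mapsto\langle u,Tu'\rangle$ is densely defined on $X$ and lies between $(\cdot,\cdot)_X$ and $M(\cdot,\cdot)_X$. It is represented by a self-adjoint operator $\Theta$ on $X$ with $I\le\Theta\le MI$. By (5), $T=\Theta G_1$. Hence the fields $B(u)=\operatorname{curl}Tu$ are dense in the closed subspace $Y=\operatorname{curl}H_0(\operatorname{curl})$ of $L^2$.

Assume (i), and set $H_n(u)=\mu_n^{-1}\operatorname{curl}G_{\mu_n}u$. Since $\mu_n\ge1$, the uniform boundedness principle gives

$$\|H_n(u)\|^2\le\langle u,G_{\mu_n}u\rangle\le c\|u\|^2.$$

Along a subsequence, $H_n(u)\rightharpoonup H(u)$ for every $u$, and $\operatorname{curl}H(u)=\epsilon u$. For $\varphi\in C_0^\infty(\Omega)$, integration by parts yields

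$$\int_\Omega\varphi\mu_nH_n(u)\cdot H_n(u')\,dx=\big(\varphi\epsilon u+\nabla\varphi\times H_n(u),\,G_{\mu_n}u'\big)\to\int_\Omega\varphi H(u)\cdot B(u')\,dx.$$

This passage to the limit uses the strong convergence in $L^2$. The left-hand side is symmetric in $u$ and $u'$. For $u=u'$ and $\varphi\ge0$, it is at least $\int_\Omega\varphi|H_n(u)|^2dx$. Therefore, almost everywhere,

$$H(u)\cdot B(u')=H(u')\cdot B(u),\qquad H(u)\cdot B(u)\ge|H(u)|^2.\tag{31}$$

In particular, $|H(u)|\le|B(u)|$. The map $B(u)\mapsto H(u)$ thus extends to a linear contraction $\mathcal H:Y\to L^2$, and (31) remains valid for the extension.

On a given open set $\omega\Subset\Omega$, choose $B_i\in Y$ equal to the $i$th unit vector, and let $\nu$ be the matrix field with columns $\mathcal HB_i$. The first relation in (31) shows that $\nu$ is symmetric and that $\mathcal HB=\nu B$ on $\omega$ for every $B\in Y$. These local definitions therefore agree on overlaps and define $\nu$ on $\Omega$. The second relation gives $\nu\ge\nu^2$, so $0\le\nu\le I$.

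For $v\in X$, we now have $(\nu\operatorname{curl}Tu,\operatorname{curl}v)=\langle u,v\rangle=(\Theta^{-1}Tu,v)_X$. By density,

$$(\nu\operatorname{curl}z,\operatorname{curl}v)=(\Theta^{-1}z,v)_X\qquad\forall z,v\in X.\tag{32}$$

Write a nonzero $\xi\in\mathbb R^3$ as $\xi_1\times\xi_2$, and put $v_j=P\big(j^{-1}\varphi\sin(j\xi_1\cdot x)\,\xi_2\big)$. Then

$$\operatorname{curl}v_j=\varphi\cos(j\xi_1\cdot x)\,\xi+O(1/j).$$

Thus $v_j\rightharpoonup0$ in $X$, and

$$(\nu\operatorname{curl}v_j,\operatorname{curl}v_j)\to\frac12\int_\Omega\varphi^2\,\nu\xi\cdot\xi\,dx,\qquad\|v_j\|_X^2\to\frac12\int_\Omega\varphi^2|\xi|^2\,dx.\tag{33}$$

Since $\Theta^{-1}\ge M^{-1}I$, we conclude that $\nu\ge M^{-1}I$. This proves (ii) with $\mu_*=\nu^{-1}$.

If $T=G_1+S$ with $S$ as in (7), then $\Theta=I+\sum_k(\cdot,PA_k)_XPA_k$. The hypothesis of the theorem holds for some $M$, and $\Theta^{-1}-I$ has finite rank. Under (i), relations (32) and (33) force $\nu=I$, and hence $S=0$.

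It remains to derive (i) from (ii). We use the two-phase $G$-closure theorem of Murat–Tartar and Lurie–Cherkaev [1, Theorems 2.1.2 and 2.2.13]. For $0<\vartheta<1$ and $K>1$, set

$$\lambda_-=(1-\vartheta+\vartheta/K)^{-1},\qquad\lambda_+=1-\vartheta+\vartheta K.$$

A measurable symmetric matrix field is an $H$-limit of scalar coefficients with values in $\{1,K\}$ if, almost everywhere, its eigenvalues $\lambda_i$ lie in $[\lambda_-,\lambda_+]$ and satisfy

$$\sum_{i=1}^3\frac1{\lambda_i-1}\le\frac1{\lambda_--1}+\frac2{\lambda_+-1},\qquad\sum_{i=1}^3\frac1{K-\lambda_i}\le\frac1{K-\lambda_-}+\frac2{K-\lambda_+}.$$

We apply this to $\mu_*+\sigma I$ with $\sigma>0$. Choose $\vartheta$ with $\vartheta/(1-\vartheta)\le\sigma/3$. Then $\lambda_i\ge\lambda_-$, and the first inequality holds for every $K$. After multiplication by $K$, the two sides of the second inequality tend uniformly to $3$ and $1+2/(1-\vartheta)$ as $K\to\infty$. Since also $\lambda_+\to\infty$, all the conditions hold for large $K$.

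Let $\mu_n$ be the resulting sequence. The fields $G_{\mu_n}u$ are bounded in $X$. Moreover, $\operatorname{curl}H_n(u)=\epsilon u$ and $\operatorname{div}(\mu_nH_n(u))=0$. By the div-curl lemma [15], the weak limits of $\mu_nH_n(u)$ and $H_n(u)$ are related by the $H$-limit. Hence $G_{\mu_n}\to G_{\mu_*+\sigma I}$ strongly. These operators are self-adjoint and collectively compact, so the convergence holds in norm. Finally, (6) gives $G_{\mu_*}\le G_{\mu_*+\sigma I}\le(1+\sigma)G_{\mu_*}$. A diagonal sequence with $\sigma\to0$ proves (i). ∎

## 5. Examples.

We give two consequences, one for the control problem and one for material design.

### 5.1. Example 1: The optimal states of (P).

Put $y_d=E_d-\nabla\chi\in U$. The solution of (P) is

$$\bar u=(G_\mu^2+\kappa I)^{-1}G_\mu y_d,\qquad\bar E=\nabla\chi+G_\mu\bar u.\tag{34}$$

These expressions are continuous under strong convergence of $G_\mu$. By Theorem 4.1, every problem with the objective of (P) and a state law $E=\nabla\chi+Tu$, with $T$ nonnegative, is a limit of two-phase Maxwell control problems. The optimal controls and states converge in $L^2$. For $\epsilon=1$ and $\rho=0$, one may take $T$ to be the solution operator of the Stokes system with no-slip boundary conditions.

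**Corollary 5.1.** *As $\mu$ ranges over all coefficients, or over the two-valued ones, the $L^2$-closure of the set of optimal states of* (P) *is the ball*

$$\{E\in\nabla\chi+U\mid\langle E-\nabla\chi,\,E_d-E\rangle\ge0\}.$$

*Proof.* By (34), $\bar E-\nabla\chi=Cy_d$ with $C=G_\mu^2(G_\mu^2+\kappa I)^{-1}$. Since $0\le C\le I$, every optimal state lies in the ball.

If $y_d=0$, the ball is a point. Otherwise, let $\nabla\chi+y$ be an interior point, so that $\langle y,y_d\rangle>\langle y,y\rangle$. The nonnegative rank-one operator $C=\langle\cdot,y\rangle y/\langle y,y_d\rangle$ has norm less than one and maps $y_d$ to $y$. Apply Theorem 4.1 to $T=(\kappa C(I-C)^{-1})^{1/2}$. ∎

### 5.2. Example 2: Field synthesis with iron.

Suppose that a single iron layout is to convert several prescribed currents into several prescribed fields. Approximate feasibility reduces to a condition on one finite matrix.

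**Corollary 5.2.** *Let $u_1,\dots,u_m\in U_+$ be linearly independent, and let $E_1,\dots,E_m\in\nabla\chi+U$. There are permeabilities $\mu_n$ with values in $\{1,K_n\}$, $K_n\ge1$, such that*

$$\nabla\chi+G_{\mu_n}u_j\to E_j\quad\text{in }L^p\qquad\text{for all }j\text{ and all }p\in[1,2)$$

*if and only if the matrix $C_{ij}=\langle u_i,E_j-\nabla\chi-G_1u_j\rangle$ is symmetric and positive semidefinite.*

*Proof.* The matrices $\langle u_i,(G_{\mu_n}-G_1)u_j\rangle$ are symmetric and positive semidefinite, which gives necessity.

For sufficiency, let $\sigma>0$ and put $y_j=E_j-\nabla\chi-G_1u_j+\sigma u_j$. The matrix $C^\sigma_{ij}=\langle u_i,y_j\rangle$ is symmetric and positive definite. The operator

$$T=G_1+\sum_{i,j=1}^m\big((C^\sigma)^{-1}\big)_{ij}\langle\cdot,y_i\rangle y_j$$

satisfies $T\ge G_1$ and $Tu_j=E_j-\nabla\chi+\sigma u_j$. Apply Theorem 4.6 and take a diagonal sequence with $\sigma\to0$. ∎
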